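# Relations among Single Edge Replacements in Markov Equivalent Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal ancestral graph (MAG) can often be turned into a Markov equivalent one by changing one edge mark at a time, and usually in many ways. This paper asks how these ways are related. We show that they differ only by reordering commuting changes and by changes that are immediately undone. More strongly, when commuting changes are filled in by cubes, every component of an equivalence class is collapsible. The components are indexed by the 2-cores of the undirected edges. Collapsibility persists if any tails, and any arrowheads at one node, are held fixed. Holding fixed two arrowheads at different nodes can produce every finite homotopy type, and makes reachability PSPACE-complete.

## 1 Introduction

Maximal ancestral graphs [Richardson and Spirtes, 2002] describe the independences that a directed acyclic graph (DAG) imposes on its observed variables when other variables are hidden or selected on. Independences determine a MAG only up to Markov equivalence, so it is useful to be able to move within an equivalence class.

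For DAGs, [Chickering, 1995] showed that reversals of covered edges connect each class. For MAGs without undirected edges, [Tian, 2005] determined which single edge replacements preserve equivalence, and [Zhang and Spirtes, 2005] proved that they connect each class. Both papers observe that connectivity fails when undirected edges are allowed.

These results give generators for Markov equivalence. We ask for the relations: *when two sequences of replacements lead from one MAG to another, by what local rules can one be rewritten into the other?* The question matters whenever a quantity is defined one replacement at a time, such as a score difference or a ratio of transition probabilities, since its total should not depend on the route. To our knowledge it has not been studied.

The answer is that commutation suffices. We prove this by determining the homotopy type of every equivalence class, undirected edges included. The theorem of [Zhang and Spirtes, 2005] is the special case asserting connectivity, and our proof does not use it. We also determine, for every $k$, exactly which equivalent MAGs are connected by replacing at most $k$ edges at a time.

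We then ask how much background knowledge the answer tolerates. The closest work is [Wang and Zhou, 2026], which studies the marks implied by such knowledge. It gives positive results for knowledge about tails and for knowledge at one node, and shows that deciding whether two given arrowheads can occur together is NP-hard. We find a sharp boundary at the same place for transformations between MAGs. Our construction borrows a four-node configuration from their reduction.

Section 2 gives an example. Section 3 collects definitions and known theorems. Section 4 states the results, and the Appendix proves them.

## 2 Cycles of Replacements

The six complete DAGs on three nodes are Markov equivalent. Under edge reversal they form a hexagon. No two reversals commute, so the two routes from a DAG to the opposite DAG are not reorderings of each other.

Now allow bi-directed edges, and perform a reversal in two steps, from $x\to y$ through $x\leftrightarrow y$ to $x\leftarrow y$. The class has 19 members without undirected edges, one for each partial order on three points. There are 30 pairs that differ in one mark, and 12 squares formed by two commuting changes. These squares tile a disc bounded by the subdivided hexagon. One route can therefore be pushed to the other, a square at a time.

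The undirected triangle belongs to the same class, but no single edge of it can be replaced. We will see that both features of this example are general.

## 3 Notation, Definitions, and Known Theorems

A graph has at most one edge between two nodes. Each end of an edge carries a *mark*, which is a tail or an arrowhead, so an edge is undirected, directed or bi-directed. The endpoints of a bi-directed edge are *spouses*. We write $Pa(x)$ and $Sp(x)$ for the parents and spouses of $x$. Every node is its own ancestor and descendant. An edge or path is *into* an endpoint if it has an arrowhead there. $G_S$ is the subgraph of $G$ induced by $S$.

**Definition 1 (ancestral graph)** *A graph is* ancestral *if it has no directed cycle, no directed path between spouses, and no arrowhead at any node that lies on an undirected edge.*

An internal node of a path is a *collider* if both its marks on the path are arrowheads. A *collider path* is a path whose internal nodes are all colliders; a single edge qualifies. It is *inducing* if each internal node is an ancestor of an endpoint.

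A *MAG* is an ancestral graph in which every two non-adjacent nodes are m-separated by some set. Two MAGs are *Markov equivalent* if they have the same m-separations. We use these notions only through the next two theorems.

**Theorem 1** [Richardson and Spirtes, 2002] *An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent nodes.*

**Definition 2 (minimal collider path)** *A collider path is* minimal *if no proper subsequence with the same endpoints is a collider path.*

**Theorem 2** [Zhao et al., 2005] *Two MAGs are Markov equivalent if and only if they have the same minimal collider paths, single edges included.*

The members of a class thus have the same adjacencies, and each can be regarded as a binary vector with one coordinate per mark.

**Definition 3 (cube complex)** *Let $\mathcal F$ be a set of binary vectors. A* cube *of $\mathcal F$ is a subset of $\mathcal F$ obtained by fixing some coordinates and letting the other,* free, *coordinates take all values. The cubes form a cell complex $K(\mathcal F)$.*

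For a set of equivalent MAGs, the edges of $K(\mathcal F)$ are the *mark changes*, and its squares are the pairs of commuting changes. Without undirected edges, mark changes are the replacements of blanketed edges in [Tian, 2005], and the reversal of a screened edge consists of two of them.

**Definition 4 (collapsible)** *If a cube $Q$ is properly contained in just one cube $Q^+$, deleting both is an* elementary collapse. *A complex is* collapsible *if elementary collapses reduce it to one vertex.*

A collapsible complex is contractible, and in particular connected and simply connected.

## 4 Relations among Replacements

**Definition 5 (core)** *For $j\ge1$, the* $j$-core *of a MAG is the largest set $C$ of nodes such that each node of $C$ has at least $j$ undirected edges to nodes of $C$.*

Background knowledge is a set of *protected* marks, each prescribed to be a tail or an arrowhead.

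**Theorem 3** *Let $j\in\{1,2\}$. Let $\mathcal F_0\neq\emptyset$ consist of all MAGs in a Markov equivalence class that have a given $j$-core and given protected marks. Suppose that the protected arrowheads, if there are any, are all at one node. Then $K(\mathcal F_0)$ is collapsible.*

*Moreover, some member of $\mathcal F_0$ can be reached from every other, within $\mathcal F_0$, by changing each differing mark once and changing no other mark.*

Taking $j=1$ and the empty core gives the MAGs without undirected edges. Simple connectivity now answers our question.

**Corollary 1** *Any two sequences of mark changes in $\mathcal F_0$ with the same first and last MAG can be rewritten into each other by these operations:*

1. *inserting or deleting two consecutive changes of the same mark;*
2. *exchanging two consecutive changes, provided the new intermediate graph is in $\mathcal F_0$.*

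For example, suppose numbers $\delta(M,M')=-\delta(M',M)$ are attached to the mark changes. They are the differences of a score on $\mathcal F_0$ if and only if they sum to zero around every square.

The next theorem identifies the obstruction caused by undirected edges.

**Theorem 4** *Let $k\ge1$, and let $M$ and $M'$ be Markov equivalent MAGs with $m$ edges. Then $M$ can be transformed into $M'$ through equivalent MAGs, replacing at most $k$ edges per step, if and only if they have the same $(k+1)$-core. In that case $4m$ steps suffice.*

Together, Theorems 3 and 4 show that the complex of an entire class has one component for each 2-core that occurs, and that every component is collapsible.

The hypothesis on protected arrowheads in Theorem 3 fails first for two arrowheads at two nodes. At that point the conclusion fails completely.

**Theorem 5** *Let $\mathcal F$ range over the sets consisting of all MAGs in a Markov equivalence class that have no undirected edges and have two given arrowheads.*

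1. *Every nonempty finite simplicial complex is homotopy equivalent to some $K(\mathcal F)$.*
2. *Given the two arrowheads and two members of $\mathcal F$, it is PSPACE-complete to decide whether mark changes within $\mathcal F$ connect them.*
3. *For MAGs on $n$ nodes, a shortest connecting sequence can have length $2^{n^{\Omega(1)}}$.*

Thus a transformation between equivalent MAGs without undirected edges can always keep any one arrowhead they share, but cannot always keep two. In particular, the detours that [Zhang and Spirtes, 2005] conjectured to be avoidable are sometimes necessary.

## 5 Conclusion

Once reversals are split into mark changes, single edge replacements satisfy no relations beyond cancellation and commutation. Their only invariant within a class is the 2-core of the undirected edges. Two protected arrowheads destroy this structure. We have not determined which larger patterns of protected arrowheads preserve it.

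## Appendix

Write $G\approx G'$ if the two graphs have the same minimal collider paths. Subsequences of a path always keep its endpoints. We use three elementary facts.

* **(C1)** A minimal collider path $(c_0,\dots,c_k)$ is the only collider path between its endpoints that uses no other nodes. Indeed, another one would first deviate along an edge from some $c_i$ to $c_l$ with $l>i+1$, and $(c_0,\dots,c_i,c_l,\dots,c_k)$ would be a collider path.
* **(C2)** If $G\approx G'$, every collider path of $G$ has a subsequence that is a collider path of $G'$. In particular, if $(x,y,z)$ is a collider path in just one of them, then $x$ and $z$ are adjacent.
* **(C3)** A *collider walk*, on which every internal occurrence of a node is a collider, contains a collider path between its endpoints if they are distinct. It suffices to cut out the loops.

The first lemma is a variant of Lemma 1 of [Tian, 2005] and Lemma 3.10 of [Ali et al., 2009].

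**Lemma 1** *Let $G\approx G'$ be ancestral. Let $(c_0,\dots,c_k)$, $k\ge1$, be a collider path into $c_k$ in both, and let $w$ be a node not on it. Suppose $c_k\to w$ in $G$, while this edge is into $c_k$ in $G'$. Then for some $i<k$, $(c_0,\dots,c_i,w)$ is a collider path into $w$ in $G$.*

**Proof:** Take the least $i\ge0$ such that $c_{i+1},\dots,c_k$ are all parents of $w$ in $G$. The path $(c_i,\dots,c_k,w)$ is a collider path in $G'$, so a subsequence is one in $G$. Its last internal node cannot be a parent of $w$, so it is a single edge between $c_i$ and $w$.

This edge is not undirected, since $w$ has a parent. It is not $w\to c_i$, since $c_{i+1}\to w\to c_i$ would contradict the arrowhead at $c_{i+1}$ on its edge to $c_i$. So it is into $w$. If $i>0$, it is bi-directed by the choice of $i$. □

**Lemma 2** *Let $M$ be a MAG and $G$ an ancestral graph with the same adjacencies. If every minimal collider path of each is a collider path of the other, then $G$ is a MAG Markov equivalent to $M$.*

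**Proof:** If a path were minimal in one graph only, a proper subsequence would be minimal in the other, and hence a collider path in the first. So $G\approx M$. By Theorem 2 it remains to show that $G$ is a MAG.

Suppose not. Choose non-adjacent $a,b$ and a minimal set $S$ such that $G_S$ has an inducing path $p$ between them. We may take $p$ to be a minimal collider path. Every node of $G_S$ is an ancestor of $a$ or $b$ in $G_S$.

The path $p$ is a collider path in $M$ but is not inducing there. So some internal node is not an ancestor of $a$ or $b$ in $M$. Let $v$ be a descendant of it in $M_S$ with no child in $M_S$. Then $v\ne a,b$. Since $v$ has an arrowhead, all edges of $M_S$ at $v$ are into $v$.

In $G_S$, the node $v$ has a child $w$. Any parent of $v$ in $G_S$ is adjacent to $w$ by (C2), and is therefore a parent of $w$. So deleting $v$ from $G_S$ leaves every other node $u$ an ancestor of $a$ or $b$: if a directed path from $u$ passes through $v$, then $u$ reaches $w$ without $v$, and a directed path from $w$ avoids $v$. By minimality of $S$, the node $v$ lies on $p$.

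Cut $p$ at $v$. One half, say the half from $a$, does not contain $w$. Lemma 1 gives a collider path of $G$ from $a$ into $w$ that avoids $v$. If $w$ lies on the other half, continue along that half to $b$. Otherwise apply Lemma 1 to that half too. Either way we get an inducing path between $a$ and $b$ in $G_{S\setminus\{v\}}$, a contradiction. □

The next lemma is a matching argument of the kind used in discrete Morse theory [Forman, 1998].

**Lemma 3** *Let $\mathcal F$ be a set of binary vectors. Give each coordinate in a set $J$ a target value, and let $\mathcal F'$ consist of the members that have all the target values. Suppose each cube $Q$ is assigned a linear order of $J$, depending only on the restriction of $Q$ to the coordinates outside $J$. Suppose that for every $M\in Q\setminus\mathcal F'$, correcting the first wrong coordinate of $M$ gives a member of $\mathcal F$. Then $K(\mathcal F)$ collapses to $K(\mathcal F')$.*

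**Proof:** The *pivot* of a cube outside $K(\mathcal F')$ is its first coordinate in $J$ that is free or wrong. If the pivot of $Q$ is wrong, freeing it gives a cube $Q^+$ of $\mathcal F$, by hypothesis. The pairs $(Q,Q^+)$ partition the cubes outside $K(\mathcal F')$.

Delete the pairs in decreasing order of the number of free coordinates outside $J$. Break ties by increasing position of the pivot, and then by decreasing dimension. When $(Q,Q^+)$ is reached, consider a cube properly containing $Q$. It lies outside $K(\mathcal F')$. It has already been deleted if it frees a further coordinate outside $J$, before the pivot, or after the pivot, by the three rules in turn. So only $Q^+$ remains, and the deletion is an elementary collapse. □

### Fixing one node at a time

Let $\mathcal F_0$ be as in Theorem 3, but allow any $j\ge1$. Let $C$ be the given $j$-core.

For a set $A$ of nodes, an edge is *outer* if it has an endpoint outside $A$, and *inner* otherwise. A set $S\subseteq A$ is *stable* for $(A,\mathcal F)$ if, on every edge between $s\in S$ and a node of $A\setminus S$, the mark at $s$ is the same throughout $\mathcal F$. A union of stable sets is stable.

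A *stage* is a pair $(A,\mathcal F)$ in which $\mathcal F\ne\emptyset$ consists of all members of $\mathcal F_0$ with certain fixed marks on all the outer edges, and

* **(S1)** every edge between $A$ and its complement is into its endpoint outside $A$;
* **(S2)** $Sp(t)\cap A$ is stable for every $t\notin A$.

By (S1), a directed path ending in $A$ lies in $A$. The set of all nodes forms a stage with $\mathcal F_0$.

Consider a stage with more than one member. Some $H\in\mathcal F$ has an inner edge into a node $x$. If an inner edge carries a protected arrowhead, take $x$ to be the node at that arrowhead. Let $v\in A$ be a descendant of $x$ in $H$ with no child in $A$. Put $A'=A\setminus\{v\}$, and let $N$ be the set of nodes of $A'$ adjacent to $v$.

The node $v$ has an arrowhead in $H$. Hence $v\notin C$, and all inner edges of $H$ at $v$ are into $v$. So on the edges between $v$ and $N$, no tail at $v$ is protected. No arrowhead at the other end of these edges is protected either, since it would be at $x$, an ancestor of $v$ in $H$.

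Let $\mathcal F'$ consist of the members of $\mathcal F$ in which all inner edges at $v$ are into $v$.

**Lemma 4** *Let $M\in\mathcal F$. Then $v$ has at most $j-1$ undirected edges in $M$. Each of the following operations gives a member of $\mathcal F$:*

1. *directing all undirected edges at $v$ into $v$;*
2. *if there are none, replacing $v\to w$ by $v\leftrightarrow w$, where $w\in N$ is not a descendant of another child of $v$ in $N$.*

**Proof:** The undirected neighbors of $v$ lie in $N$. They are pairwise adjacent, by (C2) applied to $H$ and $M$, and have no arrowheads. So they form an undirected clique with $v$. As $v\notin C$, there are at most $j-1$ of them.

Let $G$ be the result of either operation. In the first, the new directed edges start at nodes without parents or spouses. In the second, no directed path joins $v$ and $w$ in $G$. So $G$ is ancestral. It has the same core, protected marks and outer edges as $M$, and it keeps all arrowheads of $M$. By Lemma 2, we need only show that a minimal collider path $p$ of $G$ is a collider path of $M$. This is clear unless $v$ is internal to $p$.

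Let $a$ be an endpoint of $p$. We claim that $H$ has a collider walk from $a$ into $v$ using only nodes of $p$. Cut the subpath from $a$ to $v$ at all nodes outside $A$. Each piece is a collider path of $M$ with internal nodes in $A'$. There are three kinds of piece.

*A piece from $a\in A'$ to $d\notin A'$.* By (C2), a subsequence is a collider path in $H$. Its last edge comes from $A'$, so it is into $d$.

*A single edge with neither endpoint in $A'$.* This edge is outer, so it is the same in $G$ and $H$.

*A longer piece with endpoints $d,d'\notin A'$.* Let $S$ be its node set. Name the endpoints so that $d\notin A$ and $d$ is not a parent of $d'$. The edge of the piece at $d$ is outer and bi-directed, so $d$ has a spouse in $H_S$. All edges of $H_S$ at $d$ are into $d$, and all edges of $H_{S\setminus\{d\}}$ at $d'$ are into $d'$.

Let $D$ and $D'$ be the components of $d$ and $d'$ under the bi-directed edges of $H_S$. By (C2), each node of $S\setminus\{d\}$ has a collider path to $d$ in $H_S$. It therefore lies in $D$ or has a child in $D$. Likewise, each node of $S\setminus\{d,d'\}$ has a collider path to $d'$ in $H_{S\setminus\{d\}}$, so it lies in $D'$ or has a child in $D'$.

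If $D\ne D'$, every node of $H_S$ except $d$ has a child in $H_S$. Then every node is an ancestor of $d$, including its spouse, which is impossible. So a bi-directed path joins $d$ and $d'$ in $H_S$.

Concatenating these replacements proves the claim. Apply it to both endpoints of $p$ and join the two walks at $v$. By (C3) and (C2), $M$ has a collider path between the endpoints of $p$ using only nodes of $p$. It is also a collider path of $G$, so it equals $p$ by (C1). □

**Lemma 5** *There is a set $P\subseteq N$ with the following properties.*

1. *In every $M\in\mathcal F'$, $Pa(v)\subseteq P$.*
2. *Let $M\in\mathcal F'$, and let $w\in P\cap Sp(v)$ have no other ancestor in $P\cap Sp(v)$. Replacing $w\leftrightarrow v$ by $w\to v$ gives a member of $\mathcal F'$.*
3. *If $\mathcal F''$ consists of the members of $\mathcal F'$ with $Pa(v)=P$, then $(A',\mathcal F'')$ is a stage.*

**Proof:** Let $R_1$ be the set of $s\in A'$ that are the last internal node of a minimal collider path ending at $v$. Let $R_2$ be the set of $s\in A'$ that are spouses of a descendant of $v$ other than $v$. Both sets are the same throughout $\mathcal F'$: the first by Theorem 2, and the second because it is determined by outer edges. Every node of $R=R_1\cup R_2$ is a spouse of a descendant of $v$.

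*The set $R$ is stable for $(A',\mathcal F')$.* For $R_2$ this follows from (S2). Let $s\in R_1$, with minimal collider path $(c_0,\dots,c_k=s,v)$. Suppose that on an edge from $s$ to $y\in A'$, the mark at $s$ is a tail in $M\in\mathcal F'$ and an arrowhead in another member. We show that $y\in R_1$.

We have $s\to y$ in $M$, and $y$ is adjacent to $v$ by (C2). Since $s\leftrightarrow v$, that edge must be $y\leftrightarrow v$ in $M$. By minimality, $y$ is not on the path. Lemma 1 now gives a collider path $(c_0,\dots,c_i,y,v)$ in $M$ with $i<k$. Take a minimal subsequence. By minimality of the original path, $c_0$ is not adjacent to $v$, and none of $c_1,\dots,c_i$ has an arrowhead on an edge to $v$. So the last internal node of the subsequence is $y$, as required.

*The set $U$ of descendants of $R$ in $A'$ is the same throughout $\mathcal F'$.* In one member, take a shortest directed path $y_0\to\dots\to y_l$ from $R$ to a node of $A'\setminus R$. It lies in $A'$, and $y_1\notin R$. By stability, and since $y_0$ has a spouse, $y_0\to y_1$ holds in every member. The nodes $y_{i-1}$ and $y_{i+1}$ are non-adjacent, because an edge between them would shorten the path. So no $y_i$ is a collider on this path in any member. By induction the path is directed in every member.

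Put $P=N\setminus U$.

1. If a parent of $v$ were in $U$, a node of $R$ would be an ancestor of $v$, and hence of its own spouse.

2. Let $G$ be the new graph. It has no directed cycle, since $v$ has no descendant in $A'$. Suppose a directed path through $w\to v$ leads from $s$ to a spouse $t$ of $s$. Then $s\in A'$, and $s\notin U$ because $w\notin U$. If $t\ne v$, then $s\in R_2\subseteq U$. If $t=v$, then $s$ is another ancestor of $w$ in $P\cap Sp(v)$. Both are impossible, so $G$ is ancestral.

   The core and the protected marks are unchanged, and $G$ has no new arrowhead. By Lemma 2, it suffices to show that no minimal collider path of $M$ begins $(c_0,\dots,c_k=w,v)$ with $k\ge1$. Suppose one does. Take the least $i\ge0$ such that $c_{i+1},\dots,c_{k-1}$ are all parents of $v$, so that $i\le k-1$. As $v$ has no undirected edge, there are three cases.

   * If $c_i$ has an edge into $v$, then $i=0$ or the edge is bi-directed. This edge shortens the collider path, contrary to minimality.
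   * If $v\to c_i$, then $i=k-1$, since otherwise $c_{i+1}\to v\to c_i$. Thus $c_{k-1}$ is a child of $v$, lies outside $A$, and is a spouse of $w$ by (S1). So $w\in R_2$.
   * If $c_i$ is not adjacent to $v$, a minimal subsequence of $(c_i,\dots,c_k,v)$ has an internal node. The last one is not a parent of $v$, so it is $w$. So $w\in R_1$.

   The last two cases contradict $w\notin U$.

3. Repeated use of part 2 shows that $\mathcal F''\neq\emptyset$. All edges at $v$ are fixed in $\mathcal F''$, and (S1) holds. Condition (S2) is inherited for $t\notin A$. For $t=v$, the set in question is $N\cap U$. Suppose $s\in N\cap U$, and the mark at $s$ on an edge to $y\in A'$ varies in $\mathcal F''$. Then $s\to y$ in some member, so $y\in U$. By (C2) applied to $(y,s,v)$, also $y\in N$. □

**Proof of Theorem 3:** We show that $K(\mathcal F)$ collapses to $K(\mathcal F')$ and then to $K(\mathcal F'')$, using Lemma 3 twice. Both times $J$ consists of marks on edges between $v$ and $N$, and we index them by their nodes in $N$.

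For a cube $Q$, put tails at all free marks and take the subgraph induced by $A'$. This graph is ancestral and does not depend on the coordinates in $J$. Fix a topological order for each such graph. For $M\in Q$, let $M^+\in Q$ agree with $M$ on $J$ and have tails at all other free marks. Every tail of $M$ is a tail of $M^+$, and a node with an arrowhead has no undirected edge. Hence:

(†) A directed path of $M$ whose first node has an arrowhead in $M^+$ is directed in $M^+$.

*From $\mathcal F$ to $\mathcal F'$.* Let $J$ be the marks at $v$, with arrowheads as targets. Call $w\in N$ *early* if some member of $Q$ has a tail at $w$ on the edge to $v$. Order the early nodes first, and then the others topologically.

Let $w$ be the first node whose edge has a tail at $v$ in $M\in Q$, and let $u$ be any other such node. If $u$ were early, so would $w$ be, and $v$ would have two undirected edges in $M^+$. Lemma 4 excludes this, since $j\le2$. So $u$ is not early, and $v\to u$ in both $M$ and $M^+$.

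If $u$ were an ancestor of $w$ in $M$, it would be one in $M^+$ by (†). Then $w$ would have an arrowhead in $M^+$, so it would not be early, and $u$ would precede it. So no such $u$ is an ancestor of $w$. Correcting the mark indexed by $w$ is therefore one of the two operations of Lemma 4.

*From $\mathcal F'$ to $\mathcal F''$.* Let $J$ be the marks at the nodes of $P$, with tails as targets, ordered topologically. Let $w$ be the first node of $P\cap Sp(v)$ in $M\in Q$. Any other such node has an arrowhead in $M^+$, so by (†) it is not an ancestor of $w$. Part 2 of Lemma 5 applies.

Each round removes a node from $A$, so we reach a stage with one member. Each mark belongs to $J$ at most once during the whole process. Following the corrections from any $M\in\mathcal F_0$ therefore reaches that member and changes no mark twice. □

**Proof of Theorem 4:**

**(only if)** After at most $k$ edges are replaced, each node of the $(k+1)$-core still has an undirected edge, and so has no arrowhead. All edges within the core thus remain undirected, and the core cannot shrink. By symmetry it cannot grow.

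**(if)** Take $j=k+1$ and no protected marks, and run through the stages. At each stage, operation 1 of Lemma 4 replaces at most $k$ edges. Repeating operation 2 then leads into $\mathcal F'$, and repeating part 2 of Lemma 5 leads into $\mathcal F''$. Both $M$ and $M'$ reach the sole member of the last stage. Neither route changes a mark twice, so each has at most $2m$ steps. □

### Two protected arrowheads

Let $\Phi$ be a satisfiable CNF formula, with at least one variable, in which no clause contains a variable and its negation. Let $K(\Phi)$ be the cube complex of its satisfying assignments. We build a class of MAGs from *switches* $1,\dots,L$.

Switch $i$ has nodes $r_i^0,r_i^1,z_i^0,z_i^1$ and the edge $z_i^0\leftrightarrow z_i^1$. This is the configuration borrowed from [Wang and Zhou, 2026]. Its other three edges are in one of five *states*:

$$
\begin{array}{ll}
0: & z^0\leftrightarrow r^0\to r^1\to z^1\\
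1: & z^0\leftarrow r^0\to r^1\to z^1\\
2: & z^0\leftarrow r^0\leftrightarrow r^1\to z^1\\
3: & z^0\leftarrow r^0\leftarrow r^1\to z^1\\
4: & z^0\leftarrow r^0\leftarrow r^1\leftrightarrow z^1
\end{array}
$$

States $s$ and $s'$ differ in $|s-s'|$ marks. We call $z^e$ *output $e$*. It is *open* if $r^e\to z^e$, and *closed* otherwise. At least one output is always open. An output *feeds* a switch if it has directed edges, called *wires*, to both $r$-nodes of that switch.

The switches come in the following order.

* Switch 1. Its output 1 feeds every variable switch, and its output 0 feeds the first switch of every clause.
* A switch for each variable. Its output $e$ feeds the switch of the literal that is false when the variable equals $e$.
* A chain of $q$ switches for each clause $\ell_1\vee\dots\vee\ell_q$. Output 0 of the $t$-th feeds the switch of $\ell_t$. Output 1 feeds the next switch of the chain, or the switch of $\ell_q$ if $t=q$.
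* A switch for each of the two literals of each variable. Its output $e$ has a single wire, to $r_L^e$.
* Switch $L$, which is always in state 2.

Finally, a *long edge* joins each node to each output of every later switch. It is into that output, and the mark at its earlier end is arbitrary.

Call the resulting graphs *networks*. A network has no directed cycle, and no directed path joins two spouses in the same switch. So it is ancestral exactly when no directed path joins the ends of a bi-directed long edge.

**Lemma 6** *The ancestral networks are exactly the members without undirected edges of one Markov equivalence class of MAGs.*

**Proof:** Let $M_0$ have all switches in state 2 and all long edges directed. Its bi-directed edges split the nodes into pairs, and its directed edges go from earlier pairs to later ones. The internal nodes of a collider path lie in one pair, and its endpoints lie in that pair or earlier ones. So no path with an internal node is inducing, and $M_0$ is a MAG.

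Let $M$ be equivalent to $M_0$ and have no undirected edges. By (C2), the two agree on whether a triple with non-adjacent ends is a collider. This has the following consequences in $M$.

* The triples $(r^e,z^e,z^{1-e})$ give the arrowheads at outputs within each switch.
* A wire from $z_i^e$ to a node $r$ is directed, since $(r_i^e,z_i^e,r)$ is a non-collider.
* A long edge from $u$ to $z_i^e$ is into $z_i^e$. If $u$ is not adjacent to $r_i^e$, use the triple $(u,z_i^e,r_i^e)$. Otherwise $u\to r_i^e$, and $z_i^e\to u$ would violate Definition 1.
* The non-colliders $(r^{1-e},r^e,z^e)$ leave only the five listed states.
* The wires into switch $L$ form colliders with the edge between $r_L^0$ and $r_L^1$, forcing state 2.

So $M$ is a network.

Conversely, let $p$ be a minimal collider path in any network. We show that its colliders use only arrowheads common to all networks. Lemma 2 then completes the proof.

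Suppose a long edge $x\leftrightarrow y$ of $p$ has a collider at its earlier end $x$. Choose it with $y$ in the latest possible switch $i$. Follow $p$ from $y$ through $x$ for as long as it stays in switches before $i$, and let $x'$ be the last node reached. If $x'$ is an endpoint of $p$, the long edge from $x'$ into $y$ contradicts minimality. Otherwise the next edge of $p$ is into $x'$, so it is a long edge rather than a wire. By the choice of $i$, its other end is the other output of switch $i$. The bi-directed edge between the two outputs again contradicts minimality.

Suppose next that $r_i^e$, with $i\ne L$, is a collider on $p$ and has a neighbor $y$ on $p$ in the same switch. Let $u$ be its other neighbor on $p$. No state has two arrowheads at $r_i^e$, and long edges have just been excluded. So $u\to r_i^e$ is a wire, and $u$ is an endpoint of $p$. But $u$ has an edge into $y$, contradicting minimality. □

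Let $\mathcal F$ consist of the ancestral networks with $z_1^0\leftrightarrow z_L^0$ and $z_1^1\leftrightarrow z_L^1$. This protects two arrowheads, one at each output of switch 1.

We use the fiber theorem of [Quillen, 1978]; see also Theorem 10.5 of [Björner, 1995]. Let $\varphi$ be an inclusion-preserving map from the cubes of one complex to those of another. If, for each cube $c$ of the second, the cubes $Q$ with $\varphi(Q)\subseteq c$ form a contractible complex, then $\varphi$ induces a homotopy equivalence.

**Lemma 7** *$K(\mathcal F)$ is homotopy equivalent to $K(\Phi)$.*

**Proof:** Given the states of the switches, say that one node *reaches* another if a directed path without long edges leads from the first to the second. Let $\mathcal S$ be the set of state vectors in which $z_1^e$ does not reach $z_L^e$, for $e=0,1$. Equivalently, every literal switch reached from $z_1^e$ has output $e$ closed. We apply the fiber theorem twice.

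*From $K(\mathcal F)$ to $K(\mathcal S)$.* The map forgets the long edges. Fix a cube $Q$ of $\mathcal S$, and let $\sigma\in Q$ have tails at all free marks. An edge directed in any member of $Q$ has the same direction in $\sigma$. Let $D$ be the set of long edges whose earlier end reaches the later end under $\sigma$. Neither protected edge is in $D$. The networks with states in $Q$ whose directed long edges are exactly $D$ form a cube of $\mathcal F$.

Number the nodes switch by switch, with $r$-nodes before outputs, so that all edges directed in $\sigma$ go forward. The *span* of an edge is the difference between the numbers of its ends. We apply Lemma 3 twice to the members of $\mathcal F$ with states in $Q$.

First make the long edges outside $D$ bi-directed, by increasing span. Another directed path between the ends of the edge being changed would use only long edges of smaller span. These lie in $D$, so the edge itself would lie in $D$. Each step therefore stays in $\mathcal F$.

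Then direct the edges of $D$, by decreasing span. If a step created a directed path between the ends of a bi-directed long edge, that edge would lie in $D$ and have larger span. It would already have been directed.

So the fiber collapses to a cube, and is contractible.

*From $K(\mathcal S)$ to $K(\Phi)$.* For $\sigma\in\mathcal S$, let $c(\sigma)$ be the cube of assignments in which each variable ranges over the open outputs of its switch. Through each clause chain, $z_1^0$ reaches the switch of some literal of that clause. This switch has output 0 closed, hence output 1 open, so it is not reached from $z_1^1$. The literal is therefore true throughout $c(\sigma)$. Thus $c(\sigma)$ is a cube of $K(\Phi)$.

Map a cube of $\mathcal S$ to $c(\sigma)$, where $\sigma$ has tails at all its free marks. This map preserves inclusion. Its fiber over $c$ is the complex of $\mathcal S_c=\{\sigma\in\mathcal S:c(\sigma)\subseteq c\}$.

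To *steer a switch to $e$* is to move it, one state at a time, to the state in which only output $e$ is open. This never opens output $1-e$. If each such step stays in the current set of vectors, steering is a collapse by Lemma 3. Starting from $\mathcal S_c$, steer as follows.

1. Steer to 1 the switch of each literal that is true throughout $c$. These switches are not reached from $z_1^1$.
2. In each clause choose a literal $\ell_t$ that is true throughout $c$. Steer the $t$-th switch of the chain to 0, and then switches $t-1,\dots,1$ of the chain to 1. The only literal switch that can become newly reached is that of $\ell_t$, whose output 0 is closed.
3. Steer the remaining clause switches to 0; they are no longer reached. Steer the remaining literal switches to 0; they are no longer reached from $z_1^0$.
4. Steer to 0 the switches of the variables free in $c$. They feed only literal switches whose output 1 is closed. Steer switch 1 to 0 as well; its state does not affect membership.

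Every step stays in $\mathcal S_c$. The resulting single vector satisfies the definition of $\mathcal S_c$ directly. So the fiber is nonempty and collapses to a point. □

**Proof of Theorem 5:**

1. Given a simplicial complex, take one variable for each vertex. Let $\Phi$ contain the disjunction of all variables and, for each non-face, the disjunction of the negations of its variables. The cubes of $K(\Phi)$ are the intervals between nonempty faces. They form the standard cubical subdivision of the complex. Now apply Lemmas 6 and 7.

2. A sequence of mark changes can be guessed and checked in polynomial space, so the problem is in PSPACE by Savitch's theorem. By [Gopalan et al., 2009], it is PSPACE-complete to decide whether two satisfying assignments $\alpha,\beta$ of a 3-CNF formula are connected by single flips through satisfying assignments.

   For $c=\{\alpha\}$, take the final state vector in the proof of Lemma 7, and direct exactly the long edges whose earlier end reaches the later end. This gives $M_\alpha\in\mathcal F$ in polynomial time. Define $M_\beta$ likewise. The maps of Lemma 7 send these graphs to $\alpha$ and $\beta$, and induce a bijection on components. So $M_\alpha$ and $M_\beta$ are connected exactly when $\alpha$ and $\beta$ are.

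3. A mark change either leaves $c(\sigma)$ unchanged, frees one variable, or fixes one variable. A point of $c(\sigma)$ can therefore follow a sequence of mark changes with at most one flip per change. [Gopalan et al., 2009] give 3-CNF formulas on $h$ variables with two satisfying assignments at finite distance $2^{\Omega(h)}$. The corresponding networks have a number of nodes polynomial in $h$, and the claim follows. □

## References

[Ali et al., 2009] R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37(5B):2808–2837, 2009.

[Björner, 1995] A. Björner. Topological methods. In *Handbook of Combinatorics*, pages 1819–1872. Elsevier, 1995.

[Chickering, 1995] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence 11*, pages 87–98, 1995.

[Forman, 1998] R. Forman. Morse theory for cell complexes. *Advances in Mathematics*, 134:90–145, 1998.

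[Gopalan et al., 2009] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing*, 38(6):2330–2355, 2009.

[Quillen, 1978] D. Quillen. Homotopy properties of the poset of nontrivial $p$-subgroups of a group. *Advances in Mathematics*, 28:101–128, 1978.

[Richardson and Spirtes, 2002] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[Tian, 2005] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *Uncertainty in Artificial Intelligence 21*, 2005. arXiv:1207.1428.

[Wang and Zhou, 2026] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

[Zhang and Spirtes, 2005] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Uncertainty in Artificial Intelligence 21*, 2005. arXiv:1207.1419.

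[Zhao et al., 2005] H. Zhao, Z. Zheng, and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China, Series A*, 48(4):548–562, 2005.
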